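\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\epi}{\operatorname{epi}}

\begin{document}

\title{Concave polynomial inequalities are not expressible by convex semialgebraic constraints of bounded arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For every $k$, we construct a concave polynomial $g$ with rational coefficients such that $g\ge0$ is not equivalent to any formula built by conjunction, disjunction and existential quantification from convex semialgebraic constraints on at most $k$ affine expressions each. The degree and the number of variables of $g$ depend on $k$. The same holds for convex constraints definable in any o-minimal structure. Thus concave polynomial inequalities cannot in general be rewritten with auxiliary variables as concave quadratic inequalities, even in combination with uninterpreted functions (\textit{EUF}). Nor do second-order, exponential and power cones, together with linear matrix inequalities of a fixed order, suffice. The set $\{g\ge0\}$ is compact, and its boundary is smooth and positively curved except at one point. Hence Scheiderer's theorem that positively curved smooth convex semialgebraic bodies are second-order cone representable fails if the curvature hypothesis is dropped at a single point.
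\end{abstract}

\section{Introduction}

Craig interpolants supply candidate invariants in program verification \cite{McMillan}, and procedures that compute them for real arithmetic often rest on convex duality. Gan, Dai, Xia, Zhan, Kapur and Chen \cite{Gan} extended this approach from linear inequalities to concave quadratic (CQ) inequalities, and to their combination with uninterpreted functions. Their starting point is that CQ inequalities have an exact linearization. They end by asking how far linearization of nonlinear inequalities can be taken under conditions such as concavity.

There is a natural way to go beyond degree two. The inequality $y\ge x^4$ is equivalent to $\exists z\,(z\ge x^2\wedge y\ge z^2)$. The new variable is local, so it does not appear in an interpolant. The same device is the basis of conic modelling, where a convex constraint is rewritten in terms of a few low-dimensional cones \cite{BN}. One may therefore hope that CQ inequalities, or some other fixed stock of convex constraints, can express every concave polynomial inequality.

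Several results support this hope. Helton and Nie \cite{HN} and Lasserre \cite{Lasserre} gave exact semidefinite linearizations for concave polynomials whose negative Hessian is a sum of squares; see also the survey \cite{FGPST}. Scheiderer proved that second-order cones suffice for every closed convex semialgebraic set in the plane \cite{SchPlane}. He recently proved that they suffice in every dimension for compact convex semialgebraic sets whose boundary is Nash-smooth and has strictly positive curvature \cite[Theorem 1.2]{SchSmooth}. This covers every compact set $\{g\ge0\}$ for which the polynomial $g$ has an everywhere negative definite Hessian.

We prove that no fixed stock of semialgebraic, or more generally o-minimal, convex constraints suffices. For each $k$ there is a concave polynomial $g$, with negative definite Hessian outside the origin, such that $\{g\ge0\}$ is compact and has no description by such constraints of arity $k$ (Theorem~\ref{thm:main}). The number of constraints and of auxiliary variables is unrestricted, and disjunctions are allowed. To our knowledge, it was not previously known whether every convex polynomial has a second-order cone representable epigraph. Our polynomials grow in degree and number of variables with $k$. We make no claim for a fixed degree, or for linear matrix inequalities of unrestricted order.

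The closest earlier work is a line of lower bounds for convex cones. Fawzi \cite{Fawzi} showed that the $3\times3$ semidefinite cone is not second-order cone representable. Averkov \cite{Averkov} extended this to blocks of any fixed order, and Saunderson \cite{Saunderson} to products of cones with short chains of faces. Convex hulls of monomial curves are treated in \cite{AS}, and Scheiderer \cite{SchShadow} found convex semialgebraic sets with no semidefinite representation at all. The bounds in \cite{Fawzi,Averkov,Saunderson} use supporting hyperplanes that touch the set at several prescribed points. A compact set given by one concave polynomial inequality is strictly convex and has no such hyperplanes.

Our proof uses weighted homogeneous convex polynomials. The values of a valid linear inequality along an orbit of the scaling form a function of one variable, which we call a \emph{profile}. A description of arity $k$ forces profiles to satisfy a growth estimate of order $k$. The main work is to show that profiles can nevertheless approximate $u,u^3,u^5,\ldots$. The construction is recursive, and each step replaces a profile by its second antiderivative.

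The rest of the paper has five sections. Section~2 defines the formulas under study. Section~3 introduces profiles and proves the growth estimate. Section~4 contains the construction and the main theorem. Section~5 draws the consequences for conic constraints and \textit{EUF}, and Section~6 concludes.

\section{Preliminaries}

We write $\NN=\{0,1,\ldots\}$, $\one=(1,\ldots,1)$ and $\epi f=\{(x,y)\mid y\ge f(x)\}$. The Hessian $\nabla^2f$ and products of differentials, such as $df^2$ or $df\,dg$, are regarded as quadratic forms and are compared by the semidefinite order $\succeq$.

Fix an o-minimal expansion of the real field; \emph{definable} means definable in it with parameters. The basic example consists of the semialgebraic sets, and one may add the exponential function \cite{Wilkie}. Our polynomials do not depend on this choice. We use three standard facts \cite{vdD}. A definable function on $(0,t_0)$ has constant sign near $0$. If it is bounded, it has a limit at $0$. A definable curve in the projection of a definable set has a definable lift to that set.

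\begin{definition}
A \emph{convex atom of arity $k$} is a condition $L(z)\in C$, where $L$ is an affine map to $\RR^k$ and $C\subseteq\RR^k$ is convex and definable. A set is \emph{$k$-representable} if it is defined by a formula built from finitely many such atoms by $\wedge$, $\vee$ and $\exists$.
\end{definition}

The sets $C$ need not be closed and may differ from atom to atom. An atom of smaller arity is also an atom of arity $k$.

\begin{example}\label{ex:arity}
Linear equations and strict or nonstrict linear inequalities have arity $1$. A CQ polynomial has the form $a_0-\sum_i a_i^2$ with affine $a_i$. After introducing variables $b_i\ge a_i^2$, a strict or nonstrict CQ inequality is therefore $2$-representable. A second-order cone of any dimension is $3$-representable, by bounding the norm of two entries at a time. A linear matrix inequality of order $r$ has arity $r(r+1)/2$.
\end{example}

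\subsection{Two transposition statements}

Let $G:\RR^n\to\RR$ be convex with $G(0)<1$, and let $\ell$ be affine and nonnegative on $\{G\le1\}$. By Lagrange duality \cite[Section 28]{Rock}, there is $\mu\ge0$ with
\begin{equation}\label{eq:lagrange}
\ell+\mu(G-1)\ge0\quad\text{on }\RR^n .
\end{equation}
The next statement plays the role of Motzkin's theorem. It is a version of the factorization theorem for lifts \cite{GPT}.

\begin{lemma}\label{lem:split}
Let $Z=\{z\mid L_l(z)\in C_l,\ l=1,\ldots,r\}$ be nonempty, with $L_l$ affine and $C_l$ convex. If an affine function $h$ is nonnegative on $Z$, then $h=\sum_l h_l\circ L_l$ on $Z$, where each $h_l$ is affine and nonnegative on $L_l(Z)$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the affine hull of $Z$ and put $C_l'=L_l(Z)$. For $v_l$ in the linear space parallel to $L_l(\mathcal A)$, put
\[
\psi(v)=\inf\{h(z)\mid z\in\mathcal A,\ L_l(z)+v_l\in C_l'\text{ for all }l\}.
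\]
This function is convex and $\psi(0)\ge0$. A relative interior point of $Z$ is mapped to a relative interior point of each $C'_l$, so $\psi<+\infty$ near $0$. Hence $\psi$ has a subgradient $(\pi_l)$ at $0$. Taking $v_l=c_l-L_l(z)$ with arbitrary $c_l\in C_l'$ gives
\[
h(z)+\sum_l\pi_l\cdot L_l(z)\ge\sum_l\sigma_l\quad(z\in\mathcal A),
\qquad\sigma_l=\sup_{c\in C_l'}\pi_l\cdot c .
\]
The left side is affine and bounded below on $\mathcal A$, so it is constant. Thus $h$ equals $\sum_l(\sigma_l-\pi_l\cdot L_l)$ plus a nonnegative constant, which we add to the first term. \qed
\end{proof}\section{Convex forms and their profiles}

Give the variables $x_1,\ldots,x_n$ positive integer \emph{weights} $w_1,\ldots,w_n$, and put $t\circ x=(t^{w_1}x_1,\ldots,t^{w_n}x_n)$. A \emph{form of weight $d>0$} is a polynomial $P\in\QQ[x]$ with $P(t\circ x)=t^dP(x)$. A function is \emph{definite} if it is positive outside the origin.

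\begin{definition}[Profile]
Let $P$ be a definite convex form, in any number of variables and for any weights. Let $\xi$ be a rational point with $P(\xi)\le1$, let $\ell$ be a real affine function that is nonnegative on $\{P\le1\}$, and let $\lambda>0$. The function
\[
q(u)=\ell(e^{-\lambda u}\circ\xi),\qquad u\ge0,
\]
is a \emph{profile}. We denote by $\PP$ the closure of the set of profiles under locally uniform convergence on $[0,\infty)$.
\end{definition}

If $q\in\PP$ and $a,b>0$, then $aq(bu)$ also lies in $\PP$.

\begin{example}\label{ex:u}
Take $P=x^2$ with $x$ of weight $1$, $\xi=1$ and $\ell=(1-x)/\lambda$. The profile is $(1-e^{-\lambda u})/\lambda$. Letting $\lambda\to0$ shows that $u\in\PP$.
\end{example}

\subsection{A growth estimate}

The following is a discrete inequality of the kind that Tur\'an proved for exponential sums \cite{Turan}. Its constant does not depend on the exponents.

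\begin{lemma}\label{lem:growth}
Let $\mathcal V$ be a real vector space of dimension at most $k+1$ of definable functions on $(0,t_0)$, and let $0<\omega<1$. Let $a_n\in\mathcal V$ and $t_n\downarrow0$. Suppose that $g(i)=\lim_n a_n(t_n\omega^i)$ exists for all $i\in\NN$ and that $g$ is bounded. Then for every integer $m\ge1$,
\[
|g(m)|\le(4m)^k\max_{0\le i\le k}|g(i)| .
\]
\end{lemma}

\begin{proof}
We work with germs at $0$. If $b\in\mathcal V$ is a nonzero germ, then $\theta(t)=b(\omega t)/(b(t)+b(\omega t))$ is definable and lies in $(0,1)$ near $0$. The operator
\[
a\mapsto(1-\theta(t))\,a(\omega t)-\theta(t)\,a(t)
\]
annihilates $b$, so it maps $\mathcal V$ onto a space of definable germs of smaller dimension. Hence a product of at most $k+1$ such operators annihilates $\mathcal V$ on some interval $(0,t_1)$. Their coefficients have limits $\theta_j\in[0,1]$ at $0$. Writing $\mathsf S$ for the shift of sequences, we obtain
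\[
\prod_j\big((1-\theta_j)\mathsf S-\theta_j\big)\,g=0 .
\]
These factors commute. A factor with $\theta_j>1/2$ is injective on bounded sequences and can be removed. Thus $\prod_{j=1}^{r}(\mathsf S-z_j)g=0$ for some $r\le k+1$ and $z_j\in[0,1]$.

Put $g_0=g$ and $g_j=(\mathsf S-z_j)g_{j-1}$, so that $g_r=0$. Then $|g_{j-1}(i+1)|\le|g_{j-1}(i)|+|g_j(i)|$, and so $|g(m)|\le\sum_{j<r}\binom mj|g_j(0)|$. Finally, $|g_j(0)|\le2^j\max_{i\le j}|g(i)|$ and $\sum_{j\le k}(2m)^j\le(4m)^k$. \qed
\end{proof}

\begin{theorem}\label{thm:obstruction}
Let $q$ be the profile given by $P,\xi,\ell,\lambda$, where $P$ has weight $d$. Suppose that for some integer $m\ge1$,
\begin{equation}\label{eq:violation}
q(1)>(4m)^k\sum_{i=0}^kq(i/m).
\end{equation}
For a sufficiently large integer $\nu$, put $f=P^\nu$, $D=\nu d$ and $\gamma(t)=(t\circ\xi,\,2t^D)$. Then no $k$-representable subset of $\epi f$ contains $\gamma(t)$ for all small $t>0$.
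\end{theorem}

\begin{proof}
Choose $\mu$ as in \eqref{eq:lagrange} for $G=P$. Since $P-1\le(P^\nu-1)/\nu$, the function $\ell(x)+\mu y/\nu$ is nonnegative on $\epi f$. By homogeneity, so is
\[
h_t(x,y)=\ell(t^{-1}\circ x)+\frac\mu\nu\,t^{-D}y\qquad(t>0).
\]
Put $\omega=e^{-\lambda/m}$. The numbers
\[
\beta(i)=h_t(\gamma(t\omega^i))=q(i/m)+\frac{2\mu}\nu\,\omega^{iD}
\]
do not depend on $t$ and form a bounded sequence. For large $\nu$, \eqref{eq:violation} gives
\begin{equation}\label{eq:beta}
\beta(m)>(4m)^k\sum_{i=0}^k\beta(i).
\end{equation}

Suppose that a set as in the statement exists. It is a finite union of projections of conjunctions of atoms. By o-minimality, one of these projections contains $\gamma(t)$ for all small $t$. Let $Z$ be the solution set of that conjunction, and let $z(t)\in Z$ be a definable lift of $\gamma(t)$. By Lemma~\ref{lem:split}, $h_t=\sum_lh_{t,l}\circ L_l$ on $Z$, with nonnegative summands.

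The function $\tau\mapsto h_{t,l}(L_l(z(\tau)))$ lies in the span of $1$ and the $k$ coordinates of $L_l(z(\tau))$. This space does not depend on $t$. The value of the function at $\tau=t\omega^i$ lies in $[0,\beta(i)]$. By a diagonal argument, there is a sequence $t_n\downarrow0$ along which these values converge, to $g_l(i)$ say, for all $l$ and $i$. Then $g_l\ge0$ and $\sum_lg_l=\beta$. Lemma~\ref{lem:growth} gives $g_l(m)\le(4m)^k\sum_{i\le k}g_l(i)$. Summing over $l$ contradicts \eqref{eq:beta}. \qed
\end{proof}

\section{Construction of convex forms with flat profiles}

The function $u^r$ satisfies \eqref{eq:violation} when $r>k$ and $m$ is large. We are thus left with the following task.

\begin{problem}\label{prob}
Show that $\PP$ contains $u^r$ for arbitrarily large $r$.
\end{problem}

Section~\ref{sec:max} shows that a maximum of several forms may be used in place of a single convex form. Section~\ref{sec:base} builds a pair of forms whose ratio is strongly curved. Section~\ref{sec:step} uses them to pass from $u^r$ to $u^{r+2}$.

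\subsection{From a maximum of forms to a single form}\label{sec:max}

\begin{definition}
Nonnegative forms $H_1,\ldots,H_m$ of the same weight are an \emph{admissible family} if $G=\max_iH_i$ is definite and $\nabla^2H_i(x)\succeq0$ whenever $H_i(x)=G(x)=1$.
\end{definition}

The $H_i$ need not be convex, but $G$ is. Indeed, $\nabla^2H_i\succeq0$ wherever $H_i=G$. This follows from homogeneity outside the origin, and holds at the origin because it is a minimum. So for each $\varepsilon>0$, the function $G+\varepsilon|x|^2$ is locally a maximum of convex functions. It is therefore convex, and so is $G$.

\begin{lemma}\label{lem:smooth}
Let $G$ be the maximum of an admissible family. Let $\xi$ be rational with $G(\xi)<1$, let $\ell$ be affine and nonnegative on $\{G\le1\}$, and let $\lambda>0$. Then $\ell(e^{-\lambda u}\circ\xi)\in\PP$.
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary body.} Let $d$ be the weight of the $H_i$, and let $L$ be an even positive integer. Multiply all weights by $L$ and add a variable $x_0$ of weight $1$. Choose a rational $\varepsilon>0$ with $G(\xi)+\varepsilon|\xi|^2<1$. With $D_0=\prod_jw_j$, put
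\[
E(x_0,x)=c\sum_{j=1}^n\big(x_j^2+x_0^{2Lw_j}\big)^{D_0/w_j},
\]
where $c>0$ is rational and $E(1,\xi)<1$. This is a definite convex form of weight $D=2LD_0$. The chain rule gives
\begin{equation}\label{eq:E}
\nabla^2E\succeq c\,x_0^{D}\,I\qquad\text{for }|x_0|\le1,
\end{equation}
and $\nabla^2E\succ0$ wherever $x_0\ne0$. Choose a rational $\delta\in(0,1)$ such that $\delta(\varepsilon|x|^2+G(x))<1$ whenever $E(0,x)\le1$. The constants $\varepsilon,c,\delta$ can be chosen independently of $L$. Put
\[
\Gamma_i=(1-\delta)x_0^2+\delta(\varepsilon|x|^2+H_i),\qquad
\KK=\{E\le1,\ \Gamma_1\le1,\ldots,\Gamma_m\le1\}.
\]
The orbit $\{t\circ p\mid t>0\}$ of each point $p\ne0$ meets the compact set $\partial\KK$ exactly once.

\emph{Step 2: the forms.} Define polynomials $U_{i,M}$ by $1/(1-\Phi_i(z))=\sum_MU_{i,M}z^M$, where
\[
\Phi_i(z)=(1-\delta)x_0^2z+\delta\varepsilon\sum_jx_j^2z^{Lw_j}+\delta H_iz^{Ld/2}.
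\]
Note that $\Phi_i(1)=\Gamma_i$. For $M\ge1$, $U_{i,M}$ is a form of weight $2M$. It is a polynomial with nonnegative coefficients in $x_0^2$, the $x_j^2$ and $H_i$. Let $\widetilde U_{i,M}$ be obtained by deleting the terms of degree at most $D$ in $x_0$. It is nonnegative and divisible by $x_0^{D+2}$. For multiples $M$ of $D$, put
\[
P_M=E^{2M/D}+\sum_i\widetilde U_{i,M}.
\]
This is a definite form of weight $2M$.

\emph{Step 3: local estimates.} Fix $p=(p_0,p')\in\partial\KK$. Call a sequence of analytic functions \emph{negligible} if it is $O(\theta^M)$ on a complex neighbourhood of $p$, for some $\theta<1$. By Cauchy's estimates, its derivatives are negligible too.

If $\Gamma_i(p)<1$, then $|\Phi_i(z)|$ stays below $1$ on a disc of radius greater than $1$, for all complex points near $p$. Hence $U_{i,M}$ is negligible.

For every $i$ we have $\Gamma_i(0,p')<1$. If $p_0\ne0$ this follows from $\Gamma_i(p)\le1$, and otherwise from the choice of $\delta$. The preceding argument, applied at $(0,p')$, shows that the coefficients of $1,x_0,\ldots,x_0^D$ in $U_{i,M}$ are exponentially small near $p'$. So $U_{i,M}-\widetilde U_{i,M}$ is always negligible.

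Suppose that $\Gamma_i(p)=1$. Then $p_0\ne0$, so the coefficient of $z$ in $\Phi_i$ is positive. Therefore $z=1$ is the only zero of $1-\Phi_i$ in the closed unit disc, and it is simple. Near $p$, write this zero as $e^{-\psi}$, with $\psi$ analytic and $\psi(p)=0$. The residue theorem, used as in \cite[Section V.2]{FS}, gives
\[
U_{i,M}=Ae^{M\psi}+\text{negligible},
\]
with $A$ analytic and positive at real points. Since $\Gamma_i-1=\Phi_i(1)-\Phi_i(e^{-\psi})$, we have $\psi=b\,(\Gamma_i-1)$ with $b$ analytic and positive. Moreover $H_i(p')=G(p')$, so $\nabla^2\Gamma_i(p)\succ0$. It follows that at real points near $p$,
\[
\nabla^2\psi(v)\ge c_1|v|^2-C|d\psi(v)|\,|v|
\]
for constants $c_1,C>0$. Hence, on a fixed neighbourhood of $p$ and for large $M$,
\begin{equation}\label{eq:pole}
e^{-M\psi}\,\nabla^2(Ae^{M\psi})=A(M^2d\psi^2+M\nabla^2\psi)+2M\,dA\,d\psi+\nabla^2A\succeq I.
\end{equation}

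\emph{Step 4: convexity.} We show that $\nabla^2P_M\succeq0$ on a fixed neighbourhood of $p$ for large $M$. If some $\Gamma_i(p)=1$, then \eqref{eq:pole} dominates all negligible terms on a small enough neighbourhood, and $E^{2M/D}$ is convex. Otherwise $E(p)=1$ and all $\widetilde U_{i,M}$ are negligible. In this case we use $\nabla^2(E^{2M/D})\succeq E^{2M/D-1}\nabla^2E$, which suffices if $p_0\ne0$. If $p_0=0$, then $\widetilde U_{i,M}/x_0^{D+2}$ is negligible by the maximum principle. So $\nabla^2\widetilde U_{i,M}=O(x_0^D\theta^M)$, which is dominated because of \eqref{eq:E}. By compactness of $\partial\KK$ and homogeneity, $P_M$ is convex for all large $M$.

\emph{Step 5: the profile.} The estimates of Step 3 also show that $M^{-1}\log P_M\to0$ uniformly on $\partial\KK$. Thus, for each $t>1$ and all large $M$,
\[
t^{-1}\circ\KK\subseteq\{P_M\le1\}\subseteq t\circ\KK .
\]
The point $(1,\xi)$ is interior to $\KK$, so $P_M(1,\xi)\le1$ for large $M$. On $\KK$ we have $\delta(G-1)\le(1-\delta)(1-x_0^2)\le2(1-\delta)(1-x_0)$. By \eqref{eq:lagrange}, $\ell+\mu'(1-x_0)\ge0$ on $\KK$, where $\mu'=2\mu(1-\delta)/\delta$. After adding any $\sigma>0$, this affine function is nonnegative on $\{P_M\le1\}$ for large $M$. With the rate $\lambda/L$, we obtain the profile
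\[
\ell(e^{-\lambda u}\circ\xi)+\mu'(1-e^{-\lambda u/L})+\sigma ,
\]
where $\circ$ now refers to the original weights. As $\mu'$ does not depend on $L$, we let $L\to\infty$ and $\sigma\to0$. \qed
\end{proof}

\subsection{Base construction: a chain of quadratic maps}\label{sec:base}

Take variables $x_1,\ldots,x_N$ of weights $w_j=2^{j-1}$. For $1\le i\le j\le N$, define forms $A_{ij}$ of weight $w_j$ by
\[
A_{ii}=x_i,\qquad A_{i,j+1}=2A_{ij}^2-x_{j+1}.
\]
This is a homogeneous version of the Chebyshev iteration $a\mapsto2a^2-1$. We have $A_{ij}(\one)=1$. Put $\Omega=\{x\mid |A_{ij}(x)|\le1\text{ for all }i\le j\}$.

\begin{lemma}\label{lem:chain}
Let $\theta>1$ be rational and let $d$ be a multiple of $2^N$. Then the forms $\theta^iA_{ij}^{d/w_j}$ are an admissible family.
\end{lemma}

\begin{proof}
The maximum is definite because $A_{ii}=x_i$. Suppose that the form with indices $(i,j)$ attains the maximum, with value $1$. We claim that $A_{il}>0$ for $i<l\le j$.

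If $A_{il}\le0$, then $-x_l\le A_{il}\le0$, so $|A_{il}|\le|A_{ll}|$. In general, $|A_{il}|\le|A_{i'l}|$ implies $-x_{l+1}\le A_{i,l+1}\le A_{i',l+1}$, and hence $|A_{i,l+1}|\le\max(|A_{l+1,l+1}|,|A_{i',l+1}|)$. By induction, $|A_{ij}|\le|A_{i'j}|$ for some $i'>i$. This contradicts maximality, because $\theta^{i'}>\theta^i$.

The identity
\begin{equation}\label{eq:rec}
\nabla^2A_{i,l+1}=4\,dA_{il}^2+4A_{il}\nabla^2A_{il}
\end{equation}
now shows that $A_{ij}$ is either linear, or positive with $\nabla^2A_{ij}\succeq0$, at the given point. So its even powers have positive semidefinite Hessians there. \qed
\end{proof}

\begin{lemma}\label{lem:base}
Let $0<\varepsilon<1/10$ and $\kappa_*>0$. There are a rational $\rho>0$ and an integer $T_0>0$ with the following property. For each positive multiple $T$ of $T_0$, there are $N$ and forms $V,R$ in $x_1,\ldots,x_N$ of a common weight $W$ such that $V(\one)=R(\one)=1$, and such that $|V|\le1$ and $0\le R\le1$ on $\Omega$. Moreover, the functions
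\[
s=-T\log R,\qquad\kappa=\frac{1-V/R}{\rho}
\]
satisfy the following as $T\to\infty$.
\begin{enumerate}
\item[(a)] Fix $s_*>0$. At each point of $\Omega$ with $s\le s_*$ and $\kappa\le\kappa_*$ there is a quadratic form $Q\succeq0$ such that, uniformly in the point,
\[
-\nabla^2\kappa\succeq(1-\varepsilon)Q,\qquad 2\,ds^2\preceq(1+\varepsilon)Q,\qquad\pm\nabla^2s\preceq o(1)\,Q .
\]
\item[(b)] Put $x(u)=e^{-u/(TW)}\circ\one$, and for a function $F$ put $\ell_F(u)=\nabla F(\one)\cdot(x(u)-\one)$. Then, locally uniformly in $u\ge0$,
\[
\ell_s(u)=u+o(1),\qquad|\ell_\kappa(u)-u^2|\le\varepsilon u^2+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $p\ge1/\varepsilon$ and $\delta\in(0,1/10)$ with
\begin{equation}\label{eq:p}
(1-\delta)\big((p-1)(1-\delta)^2-2\big)\ge(1-\varepsilon)p .
\end{equation}
Choose a rational $\rho>0$ with $\rho\kappa_*\le\delta/2$. Let $T_0$ be its denominator, and put $N=1+2p\rho T^2$. Write $A_j=A_{1j}$ and $n_j=p\,2^{N-j}$, and define
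\[
Z=A_1\prod_{j<N}A_j,\qquad V=A_N^{p-1}Z,\qquad R=\frac1{N-1}\sum_{j<N}A_j^{n_j}.
\]
Then $V$ and $R$ have weight $W=pw_N$, and the stated values and bounds are immediate.

(a) At the points in question, $R=1-o(1)$ and $V=R(1-\rho\kappa)\ge1-\delta$. So every product of distinct $|A_j|$ is at least $1-\delta$. Also $A_j\ge2A_{j-1}^2-1>0$ for $j\ge2$. Put
\[
a_j=dA_j/A_j,\qquad Q_0=\sum_{j<N}4^{N-j}a_j^2,\qquad Q=\frac p\rho\,Q_0 .
\]
By \eqref{eq:rec}, $\nabla^2A_l=\sum_{j<l}4^{l-j}\big(\prod_{j<i<l}A_i\big)A_j^2a_j^2$. Therefore
\begin{equation}\label{eq:hessA}
0\preceq\nabla^2A_l\preceq4^{l-N}Q_0,\qquad\nabla^2A_N\succeq(1-\delta)^2Q_0 .
\end{equation}
The Cauchy--Schwarz inequality, the chain rule and \eqref{eq:hessA} give
\begin{equation}\label{eq:R}
dR^2\preceq\frac{p^2}{N-1}\,Q_0,\qquad0\preceq\nabla^2R\preceq\frac{p^2+2p}{N-1}\,Q_0 .
\end{equation}
Since $N-1=2p\rho T^2$, we get $2\,ds^2\preceq Q/R^2$ and $\pm\nabla^2s\preceq O(1/T)\,Q$.

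It remains to estimate $\nabla^2\kappa$. Put
\[
\Lambda=\log(V/R)=(p-1)\log A_N+\log Z-\log R .
\]
Since $\sum_{j<N}4^{j-N}\le1/3$, we have $(d\log Z)^2\preceq\frac43Q_0$. Also $\nabla^2\log Z\succeq-2\sum_{j<N}a_j^2\succeq-\frac12Q_0$. From $(p-1)a_N=d\Lambda-d\log Z+d\log R$ and $p\ge4$ we obtain
\[
(p-1)a_N^2\preceq d\Lambda^2+(d\log Z)^2+(d\log R)^2 .
\]
By \eqref{eq:R}, the terms involving $R$ are $o(1)Q_0$. So for large $T$,
\begin{align*}
\nabla^2\Lambda+d\Lambda^2&=(p-1)\frac{\nabla^2A_N}{A_N}-(p-1)a_N^2+d\Lambda^2+\nabla^2\log Z-\nabla^2\log R\\
&\succeq\big((p-1)(1-\delta)^2-2\big)Q_0 .
\end{align*}
Now $-\rho\nabla^2\kappa=(V/R)(\nabla^2\Lambda+d\Lambda^2)$ and $V/R\ge1-\delta$. Thus \eqref{eq:p} gives $-\nabla^2\kappa\succeq(1-\varepsilon)Q$.

(b) We have $A_j(x(u))=\exp(-2^{j-N}u/(pT))$. Put $\beta_j=A_j(x(u))-1-\ell_{A_j}(u)$. Then $\beta_1=0$ and $\beta_{j+1}=4\beta_j+2(1-A_j(x(u)))^2$. Uniformly in $j$, this gives
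\[
\beta_j=(j-1)\,4^{j-N}\,\frac{u^2}{2p^2T^2}\,\big(1+O(1/T)\big).
\]
In particular $\beta_N\to\rho u^2/p$. The recursion also gives $0\le\beta_j\le4^{j-N}\beta_N$. Furthermore,
\[
\ell_{A_j}=-2^{j-N}\frac u{pT}-\beta_j+O(4^{j-N}T^{-2}).
\]
Summing according to the definitions of $R$ and $V$, we find
\[
\ell_R=-\frac uT+O(T^{-2}),\qquad
\ell_V=-\frac uT-(p-1)\beta_N-\sum_{j<N}\beta_j+O(T^{-2}).
\]
Hence $\ell_s=-T\ell_R\to u$. Since $0\le\sum_{j<N}\beta_j\le\beta_N/3$, the function $\ell_\kappa=(\ell_R-\ell_V)/\rho$ lies between $(1-1/p)u^2-o(1)$ and $u^2+o(1)$. \qed
\end{proof}

\subsection{General step: integrating a profile twice}\label{sec:step}

We first describe the idea, which is not used in the proof. The second antiderivative of a profile is convex, so it satisfies Jensen's inequality. After division by the variance, this inequality takes the same shape as the original linear inequality. The functions $s$ and $\kappa$ of Lemma~\ref{lem:base} stand in for the mean and the variance. Replacing division by a polynomial costs a fixed power of $R=e^{-s/T}$, which does no harm when $T$ is large.

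\begin{theorem}\label{thm:step}
Let $q$ be the profile given by $P,\xi,\ell,\lambda$. Suppose that $\ell$ is not constant and vanishes at some point of $\{P\le1\}$. Then $2\int_0^u(u-\tau)q(\tau)\,d\tau$ belongs to $\PP$.
\end{theorem}

\begin{proof}
Let $P$ have variables $X_1,\ldots,X_n$ of weights $v_1,\ldots,v_n$, and put $\KK=\{P\le1\}$. After rescaling $u$ and $q$, we may assume that $\lambda=1$ and
\[
\ell(X)=c^0-\pi^0\cdot X,\qquad P(X^0)=1,\quad\pi^0=\nabla P(X^0),\quad c^0=\pi^0\cdot X^0 .
\]

\emph{Step 1: parameters.} Let $\KK$ contain the ball of radius $r_0>0$ about the origin. Fix a rational $B\ge\max_i(|\xi_i|+v_i^2|X_i^0|)$, and put $\kappa_*=16B\sqrt n/r_0$. Let $0<\varepsilon<1/10$, and take $\rho$ from Lemma~\ref{lem:base}.

Choose a polynomial $F\in\QQ[\kappa]$, positive on $J=[-\varepsilon/4,\,3/\rho]$, such that $\varphi=1/F$ satisfies
\begin{equation}\label{eq:phi}
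\varphi(0)<2\varepsilon,\qquad\varphi(\kappa)>\kappa,\qquad1+4\varepsilon<\varphi'<1+6\varepsilon,\qquad\varphi''<0\quad\text{on }J .
\end{equation}
Such an $F$ exists. The function $\varepsilon+(1+4\varepsilon)\kappa+\varepsilon(1-e^{-\kappa})$ is positive on $J$ and satisfies these strict inequalities, and its reciprocal can be approximated in $C^2(J)$ by polynomials.

Next choose a rational $\eta\in(0,\varepsilon)$, sufficiently small in terms of $\varepsilon$ and $F$. Put $v_i'=v_i-\eta$. Finally, let $T$ be a large multiple of $T_0$ and of the denominator of $\eta$, with $\eta T>2\deg F$. Let $x,V,R,W,s,\kappa$ be as in Lemma~\ref{lem:base}.

\emph{Step 2: the new form.} Add variables $y_i$ of weights $v_i'TW$, and put
\[
\chi=R^{\eta T}F(\kappa),\qquad Y_i=\frac2{v_i'^2}\big(y_i-\xi_iR^{v_i'T}\big),\qquad H(x,y)=P(\chi Y).
\]
Here $\chi$ is a form of weight $\eta TW$, so $\chi Y_i$ has weight $v_iTW$. Hence $H$ is a form. Where $R>0$ and $\kappa\in J$,
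\[
H=P(Y/g),\qquad g=e^{\eta s}\varphi(\kappa),\qquad Y_i=\frac2{v_i'^2}\big(y_i-\xi_ie^{-v_i's}\big).
\]

Call $(x,y)$ \emph{active} if $x\in\Omega$, all $|y_i|\le B$, and $H(x,y)=1$. At an active point, $|Y|\le16B\sqrt n$ and $|\chi Y|\ge r_0$, so $|\chi|\ge1/\kappa_*$. On $\Omega$ we have $|\chi|\le C R^{\eta T-\deg F}\le Ce^{-\eta s/2}$, where $C$ depends only on $F$ and $\rho$. Thus $0\le s\le s_*$ at active points, with $s_*$ independent of $T$. Consequently $|V/R|\le e^{s_*/T}$, and $\kappa\in J$ for large $T$. Then $\kappa<\varphi(\kappa)\le1/|\chi|\le\kappa_*$. So Lemma~\ref{lem:base}(a) applies at every active point.

\emph{Step 3: curvature at active points.} Fix an active point. Let $X$ be the value of $Y/g$ there, and put $\pi=\nabla P(X)$ and $c=\pi\cdot X$. Then $c$ is the maximum of $\pi$ on $\KK$, so $|\pi|\le c/r_0$. Convexity and $P(0)=0$ give $c\ge1$. Keeping $\pi$ and $c$ fixed, put $\Psi=\pi\cdot Y-cg$. Convexity of $P$ gives $H\ge1+\Psi/g$ near the point, with equality and $\Psi=0$ at the point. Hence, at the point,
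\begin{equation}\label{eq:H}
dH=\frac{d\Psi}g,\qquad\nabla^2H\succeq\frac{\nabla^2\Psi}g-\frac{2\,dH\,dg}g .
\end{equation}

Since $s\ge0$, the point $e^{-s}\circ\xi$ lies in $\KK$. Therefore
\[
\sum_i\pi_i\xi_ie^{-v_i's}=e^{\eta s}\,\pi\cdot(e^{-s}\circ\xi)\le ce^{\eta s}.
\]
Differentiating $\Psi$ twice, we obtain
\[
\frac{\nabla^2\Psi}{ce^{\eta s}}\succeq-2\,ds^2-\varphi'\,\nabla^2\kappa-\varphi''d\kappa^2-2\eta\varphi'\,ds\,d\kappa-\eta^2\varphi\,ds^2+b\,\nabla^2s ,
\]
where the number $b$ is bounded independently of $T$ and of the point. By Lemma~\ref{lem:base}(a) and \eqref{eq:phi}, the first two terms add up to at least
\[
\big((1+4\varepsilon)(1-\varepsilon)-(1+\varepsilon)\big)Q\succeq\tfrac32\varepsilon Q .
\]
The third term is at least $(\min_J|\varphi''|)\,d\kappa^2$. The two terms containing $\eta$ are $O(\eta)(Q+d\kappa^2)$, with a constant depending only on $F$ and $J$. The last term is $o(1)Q$. So, for $\eta$ small and then $T$ large, there is $c_2>0$ such that
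\[
\nabla^2\Psi\succeq c_2(ds^2+d\kappa^2)
\]
at all active points.

At these points $g$ is bounded above and away from zero, and $dg^2$ is bounded by a constant multiple of $ds^2+d\kappa^2$. Thus \eqref{eq:H} gives a constant $C'$ with $\nabla^2H+C'dH^2\succeq0$. It follows that $\nabla^2(H^M)\succeq0$ at all active points whenever $M\ge C'+1$.

\emph{Step 4: the admissible family.} Raise $H$, the $y_i/B$ and the $A_{ij}$ to even powers of a common weight, taking the exponent of $H$ to be at least $C'+1$. Multiply the power of $A_{ij}$ by $\theta^i$, where $\theta\ge1$ is rational. Let $G_\theta$ be the maximum of these forms. It is definite, and a point with $H=G_\theta=1$ is active. By Step 3 and Lemma~\ref{lem:chain}, the family is admissible when $\theta>1$. In particular $G_1=\lim_{\theta\downarrow1}G_\theta$ is convex.

Put $y_i^0=\xi_i+v_i'^2\varphi(0)X_i^0/2$, so that $|y_i^0|\le B$. At $z^0=(\one,y^0)$ we have $s=\kappa=0$, $Y/g=X^0$ and $H=G_1=1$. A power of $H$ thus touches the convex function $G_1$ from below at $z^0$, so its gradient is a subgradient of $G_1$. Let $\Psi^0=\pi^0\cdot Y-c^0g$. By \eqref{eq:H}, the affine function
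\[
\ell'(z)=-\nabla\Psi^0(z^0)\cdot(z-z^0)
\]
is nonnegative on $\{G_1\le1\}$, and hence on $\{G_\theta\le1\}$.

The rational point $\xi'=(\one,\xi)$ satisfies $H(\xi')=0$ and $G_1(\xi')=1$. For rational $t\in(0,1)$, we have $G_\theta(t\circ\xi')<1$ when $\theta$ is close to $1$. Applying Lemma~\ref{lem:smooth} and letting $t\to1$, we conclude that
\[
\tilde q(u)=\ell'\big(e^{-u/(TW)}\circ\xi'\big)\in\PP .
\]

\emph{Step 5: the limit.} Along this orbit, $x=x(u)$ and $y_i=\xi_ie^{-v_i'u}$. The chain rule gives
\[
\tilde q(u)=c^0\varphi(0)(1+\eta\ell_s)+c^0\varphi'(0)\,\ell_\kappa-2\sum_i\pi_i^0\xi_i\,\frac{e^{-v_i'u}-1+v_i'\ell_s}{v_i'^2}.
\]
Let $\varepsilon\to0$, taking $T$ sufficiently large for each $\varepsilon$. By Lemma~\ref{lem:base}(b) and \eqref{eq:phi}, $\tilde q$ converges locally uniformly to
\[
c^0u^2-2\sum_i\pi_i^0\xi_i\,\frac{e^{-v_iu}-1+v_iu}{v_i^2}.
\]
This function and its derivative vanish at $0$, and its second derivative is $2q$. \qed
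\end{proof}

\begin{corollary}\label{cor:powers}
$\PP$ contains $u^r$ for every odd $r\ge1$.
\end{corollary}

\begin{proof}
Example~\ref{ex:u} is the case $r=1$. Suppose that profiles $q_n$ converge to $u^r$. Subtract from each affine function its minimum on the corresponding compact set $\{P\le1\}$. This minimum lies in $[0,q_n(0)]$, so the new profiles still converge to $u^r$. For large $n$ they are not constant, and Theorem~\ref{thm:step} applies. In the limit, $2u^{r+2}/((r+1)(r+2))\in\PP$. \qed
\end{proof}

This solves Problem~\ref{prob}.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
For every $k\ge1$ there are $n\ge1$, a convex polynomial $f\in\QQ[x_1,\ldots,x_n]$ and a concave polynomial $g\in\QQ[x_1,\ldots,x_n,y]$ such that the following hold, in every o-minimal expansion of the real field.
\begin{enumerate}
\item[(i)] The epigraph of $f$ is not $k$-representable. Moreover $f\ge0$, and no function $h$ with $f\le h\le2f$ has a $k$-representable epigraph.
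\item[(ii)] The set $S=\{g\ge0\}$ is not $k$-representable.
\item[(iii)] The set $S$ is compact and has nonempty interior, $\nabla g\ne0$ on its boundary, and $\nabla^2g\prec0$ outside the origin. In particular, the boundary of $S$ is smooth and has strictly positive curvature at every point other than the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an odd $r>k$, and then $m$ so large that $(4m)^k(k+1)(k/m)^r<1$. The function $u^r$ satisfies the strict inequality \eqref{eq:violation}. By Corollary~\ref{cor:powers}, so does some profile. Let $f,D,\gamma$ be given by Theorem~\ref{thm:obstruction}. Note that $f(t\circ\xi)\le t^D$.

If $f\le h\le2f$, then $\epi h$ is contained in $\epi f$ and contains $\gamma(t)$ for all $t>0$. This proves (i).

Choose an integer $M\ge2$ with $2M>D$, and put
\[
g(x,y)=y-f(x)-(|x|^2+y^2)^M .
\]
Then $S\subseteq\epi f$, and $g(\gamma(t))\ge t^D-O(t^{2M})>0$ for small $t>0$. This proves (ii).

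The set $S$ is compact because $(|x|^2+y^2)^M\le y$ on it. Since $g$ is concave and takes a positive value, $S$ has interior points and $\nabla g\ne0$ wherever $g=0$. Finally, $(|x|^2+y^2)^M$ has positive definite Hessian outside the origin. \qed
\end{proof}

\section{Combination: conic constraints and uninterpreted function symbols (\textit{EUF})}

\begin{corollary}\label{cor:conic}
For every $r$, there is a concave polynomial $g$ as in Theorem~\ref{thm:main}(iii) such that $\{g\ge0\}$ is not the projection of any finite system of linear constraints, CQ inequalities, second-order cone constraints, three-dimensional exponential and power cone constraints, and linear matrix inequalities of order at most $r$.
\end{corollary}

\begin{proof}
All these constraints are definable in the real exponential field, which is o-minimal \cite{Wilkie}. By Example~\ref{ex:arity}, they are $k$-representable for $k=\max(3,r(r+1)/2)$. Apply Theorem~\ref{thm:main}. \qed
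\end{proof}

If the boundary of $\{g\ge0\}$ had strictly positive curvature at the origin as well, linear matrix inequalities of order $2$ would suffice, by \cite[Theorem 1.2]{SchSmooth}. So one exceptional boundary point can defeat any prescribed order.

We now allow uninterpreted function symbols, as in \cite{Gan}. A \emph{term} is built from variables and real constants by affine combinations and applications of such symbols. An \emph{\textit{EUF} formula of arity $k$} is built by $\wedge$, $\vee$ and $\exists$ from convex atoms of arity $k$ applied to terms, and from equations and disequations between terms. It \emph{describes} the set of values of its free variables for which it holds under some interpretation of the symbols.

\begin{corollary}\label{cor:euf}
The set $S$ of Theorem~\ref{thm:main} is not described by any \textit{EUF} formula of arity $k$. In particular, there is a concave polynomial inequality that is not described by any formula built by $\wedge$, $\vee$ and $\exists$ from CQ inequalities, equations and disequations over terms.
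\end{corollary}

\begin{proof}
Replace each application of an uninterpreted symbol by a new existentially quantified variable. For any two applications of the same symbol, with arguments $a_i$ and $b_i$ and values $a$ and $b$, add the clause
\[
\bigvee_i(a_i<b_i\vee a_i>b_i)\ \vee\ a=b .
\]
These clauses say exactly that the chosen values extend to functions. They consist of linear atoms, as do the original equations and disequations. So the set described is $k$-representable, and Theorem~\ref{thm:main} applies. For the last statement, take $k=2$ and use Example~\ref{ex:arity}. \qed
\end{proof}

\section{Conclusion}

We have shown that convex semialgebraic or o-minimal constraints of bounded arity cannot express all concave polynomial inequalities, even with auxiliary variables, disjunctions and uninterpreted functions. This gives a limit on the extension of linearization asked about in \cite{Gan}. An interpolation procedure for all concave polynomials cannot be obtained by rewriting each inequality into an equivalent CQ formula, or into any other fixed finite language of such constraints. The result concerns equivalent descriptions of sets. It does not exclude procedures that treat the polynomials directly, or reductions that preserve only satisfiability.

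The construction passes through several limits and gives no useful bound on the size of the polynomials. It would be interesting to know the least degree at which second-order cones cease to suffice, and how fast the required arity grows with the number of variables. We also do not know whether the polynomials can be chosen so that their negative Hessians are sums of squares.

\end{document}
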